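\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Balancing Trial Arms:\\ A Short Proof that IV Identifies Dynamic Exposure Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof of the main identification theorem of Angrist, Ferman, Gao, Hull, Tecchio, and Yeh. The theorem concerns randomized trials with imperfect compliance and an irreversible treatment. It says that stacked two-stage least squares recovers the average effect on compliers of each added period of exposure, provided these effects are stable across follow-up waves. The proof consists of two identities. The first shows that the trial arms have equal mean outcomes once accumulated exposure effects are subtracted. The second shows that any other candidate for these effects leaves a gap between arms, equal to its earliest error times the wave-1 first stage. No complier share is computed, no matrix is formed, and no outside theorem is invoked. The same argument gives the companion theorem on cumulative effects. Both results are proved under their original assumptions.
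\end{abstract}

\section{Introduction}

A randomized trial controls who is offered a treatment, but often not when it is taken. In the ISCHEMIA trial of cardiac revascularization, 12\% of the control group had been treated by the first annual follow-up and 29\% by the fifth \citep{afghty}. A late comparison of the two arms therefore mixes the effects of many lengths of exposure, and there is only one binary instrument with which to separate them.

\citet{afghty} show that repeated follow-up makes the separation possible. To the usual instrumental variables (IV) conditions they add \emph{wave ignorability}, which asks that the average complier effect of the $t$-th period of exposure be the same whenever it is measured. Their main result, Theorem 2, says that a stacked two-stage least squares (2SLS) regression then recovers all of these incremental effects. Their Theorem 3, the basis of their headline estimates, does the same for cumulative effects.\footnote{Numbering follows the July 2026 version. That paper's other results, on immediate exposure and on complier characteristics, do not involve wave ignorability and are neither used nor reproved here.}

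The original proof works by calculating the estimand. It expands each reduced form using the average causal response theorem of \citet{ai95}, arranges the resulting complier shares in a matrix, and inverts the matrix. It then matches this system with the first stages and reduced forms of the stacked regression. A change of regressors and a comparison of complier groups across waves extend the result to cumulative effects.

The proof given here never calculates the estimand. Each regression looks for a function of exposure that, once subtracted from outcomes, equalizes the means of the two arms in every wave. The running sum of the incremental effects does this, because what remains of each increment has mean zero among the participants who are moved across it. Any other function has a first error, say at exposure $w$. In wave $w$ this error touches only those treated at the outset, and they are more common in one arm than in the other. The only first stage the argument needs is thus the one assumed to be positive. The incremental and cumulative regressions are handled together, since one reports the increments of the function and the other its values.

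The argument draws on several earlier ideas. Subtracting a hypothesized effect and checking that the remainder is unrelated to the instrument goes back to \citet{ar49}, and is the principle behind g-estimation in trials with noncompliance \citep{rt91,robins94}. \citet{bowden} apply it to repeated outcomes under a parametric model. Residual moment conditions also appear in Appendices B.1 and B.5 of \citet{afghty}, where they serve a comparison of estimators and a sensitivity analysis. The telescoping sum in the first identity is that of \citet{ai95}, applied to centered increments and written out in full.

Among related identification results, the closest is that of \citet{ft}, who allow defiers after the first period and impose homogeneity across latent compliance histories. They decompose reduced forms over those histories and express dynamic effects through the inverse of a triangular matrix, noting a resemblance to the recursion of \citet{cfr}. Related dynamic IV methods are developed for fertility by \citet{bhl} and \citet{gjjv}. The contribution of this paper is a simpler proof; the theorems and assumptions are those of \citet{afghty}.

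Section \ref{sec:iv} sets out the framework and states the two theorems, and Section \ref{sec:concl} concludes. Appendix \ref{app:proofs} contains the complete proofs. Appendix \ref{app:supp} compares them step by step with the originals and adds baseline controls.

\section{IV for Exposure Curves}\label{sec:iv}

\subsection{Conceptual Framework}

Participants receive an assignment $Z\in\{0,1\}$ and are observed in waves $w=1,\dots,\bar w$. Under assignment $z$, exposure in wave $w$ would be $T_w(z)\in\{0,\dots,w\}$. With exposure $t$, the outcome in that wave would be $Y_w(t)$, which is taken to have a finite mean. This notation excludes any direct effect of assignment. The data record $T_w=T_w(Z)$ and $Y_w=Y_w(T_w)$.

Treatment is irreversible. Under either assignment, someone first treated in period $s\in\{1,\dots,\bar w,\infty\}$ has exposure $\max\{0,w-s+1\}$ in wave $w$. The proofs use only the following consequence:
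\begin{equation}\label{eq:top}
T_w=w \ \text{ if } T_1=1, \qquad T_w<w \ \text{ if } T_1=0.
\end{equation}
Write the contrast between arms in a variable $V$ as
\[
\Delta[V]\equiv E[V\mid Z=1]-E[V\mid Z=0].
\]
The first three assumptions carry the conditions of \citet{ia94} over to this setting.

\begin{assumption}[Independence]\label{a:ind}
In every wave, $Z$ is independent of the vector $(Y_w(0),\dots,Y_w(w),T_w(0),T_w(1))$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{a:mon}
In every wave, $P[T_w(0)\le T_w(1)]=1$.
\end{assumption}

\begin{assumption}[Relevance]\label{a:rel}
Both arms have positive probability, and $\Delta[T_1]>0$.
\end{assumption}

For $1\le t\le w$, the compliers whom assignment carries across the $t$-th period of exposure in wave $w$ form the group
\[
C_{wt}\equiv\{T_w(0)<t\le T_w(1)\}.
\]
Some of these groups may have probability zero. A statement about the mean in such a group is read as vacuous.\footnote{The group $C_{tt}$ consists of the wave-1 compliers and has probability $\Delta[T_1]>0$. Each $\lambda_t$ below is therefore an average causal effect for a group of positive probability.}

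\subsection{Identification of Incremental Effects}

The next condition is Assumption 5 of \citet{afghty}.

\begin{assumption}[Wave Ignorability]\label{a:wi}
There are numbers $\lambda_1,\dots,\lambda_{\bar w}$ such that
\[
E[Y_w(t)-Y_w(t-1)\mid C_{wt}]=\lambda_t \qquad\text{whenever } 1\le t\le w\le\bar w.
\]
\end{assumption}

Their Theorem 2 recovers these numbers from a single regression.

\begin{theorem}[Incremental Effects]\label{thm:inc}
Let Assumptions \ref{a:ind}--\ref{a:wi} hold, and put $D_{wt}\equiv\mathbf 1[T_w\ge t]$. In the stacked model
\begin{equation}\label{eq:inc}
Y_w=\mu+\sum_{j=2}^{\bar w}\alpha_j\mathbf 1[j=w]+\sum_{t=1}^{\bar w}b_tD_{wt}+\eta_w,
\end{equation}
instrument the $D_{wt}$ with $Z$ and its interactions with the wave dummies. The 2SLS estimand, defined by $E[\eta_w\mid Z]=0$ for every $w$, exists and is unique, and $b_t=\lambda_t$ for every $t$.
\end{theorem}
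\begin{proof}
See Appendix \ref{app:inc}.
\end{proof}

The proof treats the slope coefficients as one object. Call a function $f:\{0,\dots,\bar w\}\to\mathbb R$ with $f(0)=0$ an \emph{exposure curve}, and say that it \emph{balances} the trial if
\begin{equation}\label{eq:bal}
\Delta[Y_w-f(T_w)]=0\qquad\text{for every } w.
\end{equation}
Theorem \ref{thm:inc} amounts to the statement that exactly one curve balances the trial, namely
\[
\Lambda(t)\equiv\lambda_1+\dots+\lambda_t,\qquad \Lambda(0)\equiv0.
\]

Two waves illustrate why no other curve can. An error in $f(1)$ shifts the adjusted wave-1 outcome by a multiple of $T_1$, which upsets balance. If $f(1)$ is correct, an error in $f(2)$ shifts the adjusted wave-2 outcome by a multiple of the same variable $T_1$, with the same result. It does not matter how many participants cross over in the second period, because their adjustment is already correct.

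\subsection{Identification of Cumulative Effects}

The terms of $\Lambda(t)$ can be read as effects on a common group in a common wave under Assumption 6 of \citet{afghty}.

\begin{assumption}[Strong Wave Ignorability]\label{a:swi}
There are numbers $\lambda_1,\dots,\lambda_{\bar w}$ such that, whenever $1\le i\le v\le w\le\bar w$ and $i\le t\le v'\le w$,
\[
E[Y_w(i)-Y_w(i-1)\mid C_{wt}]=E[Y_v(i)-Y_v(i-1)\mid C_{v't}]=\lambda_i.
\]
\end{assumption}

The case $i=t$ contains Assumption \ref{a:wi}. The following result is their Theorem 3.

\begin{theorem}[Cumulative Effects]\label{thm:cum}
Let Assumptions \ref{a:ind}--\ref{a:rel} and \ref{a:swi} hold.
\begin{itemize}
\item[i.] Whenever $1\le t\le w\le\bar w$, $\ E[Y_w(t)-Y_w(0)\mid C_{wt}]=\Lambda(t)$.
\item[ii.] Put $R_{wt}\equiv\mathbf 1[T_w=t]$ and use the instruments of Theorem \ref{thm:inc} in the stacked model
\begin{equation}\label{eq:cum}
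Y_w=\phi+\sum_{j=2}^{\bar w}\delta_j\mathbf 1[j=w]+\sum_{t=1}^{\bar w}B_tR_{wt}+\varepsilon_w.
\end{equation}
The 2SLS estimand, defined by $E[\varepsilon_w\mid Z]=0$ for every $w$, exists and is unique, and $B_t=\Lambda(t)$ for every $t$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:cum}.
\end{proof}

Although the proofs need no formula for the estimand, one follows at once. By \eqref{eq:top}, $\Lambda(T_w)=\Lambda(w)T_1+(1-T_1)\Lambda(T_w)$, so balance gives
\begin{equation}\label{eq:wald}
\Lambda(w)=\frac{\Delta[Y_w-(1-T_1)\Lambda(T_w)]}{\Delta[T_1]}.
\end{equation}
The right side involves $\Lambda$ only at exposures below $w$. Each cumulative effect is thus a Wald ratio for immediate treatment, computed after removing previously identified effects from the outcomes of those treated later. For $w=2$, this is the formula in Proposition 2.2 of \citet{ft}.

\section{Summary and Conclusions}\label{sec:concl}

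Identification of dynamic effects from a single random assignment rests on two facts that use separate assumptions. Independence, monotonicity, and wave ignorability imply that the causal exposure curve balances the trial. Irreversibility and relevance imply that no second curve can, and this half of the argument involves only observed variables. The incremental and cumulative regressions of \citet{afghty} are two ways of reporting that one curve.

\appendix
\numberwithin{equation}{section}
\numberwithin{proposition}{section}
\numberwithin{table}{section}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:inc}}\label{app:inc}

Model \eqref{eq:inc} reads $Y_w=a_w+f(T_w)+\eta_w$, where the wave intercepts $a_w$ are free and $f$ is the exposure curve with increments $b_t$. The conditions $E[\eta_w\mid Z]=0$ hold exactly when $f$ balances the trial and $a_w=E[Y_w-f(T_w)]$. It suffices to show that $\Lambda$ balances the trial and that no other curve does.

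By independence, $\Delta[Y_w-\Lambda(T_w)]$ is the expected change in $Y_w(t)-\Lambda(t)$ as $t$ moves from $T_w(0)$ to $T_w(1)$. By monotonicity, that change is the sum of the increments with $T_w(0)<t\le T_w(1)$. Hence
\begin{equation}\label{eq:one}
\Delta[Y_w-\Lambda(T_w)]=\sum_{t=1}^{w}E\big[(Y_w(t)-Y_w(t-1)-\lambda_t)\,\mathbf 1[C_{wt}]\big]=0,
\end{equation}
since wave ignorability makes every term zero.

Now let $f\ne\Lambda$, and let $w\ge1$ be the first point at which the curves differ. By \eqref{eq:top}, $\Lambda(T_w)-f(T_w)=(\Lambda(w)-f(w))\,T_1$. Applying $\Delta$ and adding \eqref{eq:one} gives
\begin{equation}\label{eq:two}
\Delta[Y_w-f(T_w)]=(\Lambda(w)-f(w))\,\Delta[T_1],
\end{equation}
which is nonzero by relevance. \qed

\subsection{Proof of Theorem \ref{thm:cum}}\label{app:cum}

For (i), sum the equalities $E[Y_w(i)-Y_w(i-1)\mid C_{wt}]=\lambda_i$ of Assumption \ref{a:swi} over $i=1,\dots,t$. For (ii), model \eqref{eq:cum} is the model of Appendix \ref{app:inc} with $f(t)=B_t$, so its unique solution has $f=\Lambda$. \qed

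\section{Supplemental Material}\label{app:supp}

\subsection{Comparison to the Original Proofs}

Table \ref{t:compare} lists the steps in Appendices A.2 and A.3 of \citet{afghty}, which contain the only earlier proofs of these exact statements that I know of.

\begin{table}[ht]
\caption{Steps in the Two Arguments}\label{t:compare}
\centering\small
\begin{tabular}{p{8.2cm}p{5.4cm}}
\toprule
Original argument & Present argument\\
\midrule
Expand the reduced forms by appeal to the proof in \citet{ai95} & Equation \eqref{eq:one}, derived in place\\[4pt]
Form the matrix of complier shares, find its diagonal, and invert it & Equation \eqref{eq:two}, in one wave and with observed variables\\[4pt]
Equate the stacked first stages with the $\bar w(\bar w+1)/2$ complier shares, and the stacked reduced forms with the wave-specific ones & Not needed\\[4pt]
Equate complier groups across waves and chain three equalities between conditional means & Not needed\\[4pt]
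Sum increments within a complier group & Retained\\[4pt]
Transform the 2SLS coefficients from the $D_{wt}$ to the $R_{wt}$ & Both models are solved at once\\
\bottomrule
\end{tabular}
\end{table}

The two arguments rely on the same features of the problem. Equation \eqref{eq:one} is a centered form of the average causal response identity, and \eqref{eq:top} is also the reason the original matrix is triangular with a constant diagonal. The saving comes from subtracting $\Lambda(T_w)$ before taking expectations. When outcomes and regressors are averaged separately, each produces an array of weights, and the arrays must be shown to agree so that they can be cancelled. When the subtraction comes first, each term is zero whatever its weight.\footnote{Working with the curve also avoids a small slip. The original change of regressors is printed as $R_{wt}=\sum_{i\le t}D_{wi}$, whose right side is $\min\{T_w,t\}$. The relation needed is $D_{wt}=\sum_{i\ge t}R_{wi}$, and the conclusion drawn there is correct.}

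\subsection{Baseline Controls and Wave Weights}

Theorems \ref{thm:inc} and \ref{thm:cum} follow the original statements in defining 2SLS by a conditional mean restriction. This appendix checks that the usual normal equations give the same answer, even with baseline controls and unequal weights on the waves. Nothing in Appendix \ref{app:proofs} depends on it.

\begin{proposition}
Let Assumptions \ref{a:ind}--\ref{a:wi} hold with square-integrable outcomes. Let $X$ be a possibly empty vector of covariates that is independent of $Z$ and has a finite, nonsingular variance matrix. Add $X'\beta$ to \eqref{eq:inc} or \eqref{eq:cum}, include $X$ among the instruments, and give wave $w$ weight $q_w>0$, where $\sum_w q_w=1$. Then the population 2SLS normal equations have a unique solution, and its exposure curve is $\Lambda$.
\end{proposition}

\begin{proof}
Write $e_w=Y_w-a_w-f(T_w)-X'\beta$. There are as many instruments as coefficients, and orthogonality of the residual to the instruments says that
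\[
E[e_w]=E[Ze_w]=0\ \text{ for every } w,\qquad \sum_w q_wE[Xe_w]=0.
\]
Because $\Delta[X]=0$, the first set of equations holds exactly when $f$ balances the trial and $a_w=E[Y_w-f(T_w)-X'\beta]$. Appendix \ref{app:inc} then gives $f=\Lambda$, whatever the value of $\beta$. The remaining equation becomes
\[
\mathrm{Var}(X)\,\beta=\sum_w q_w\,\mathrm{Cov}\big(X,\,Y_w-\Lambda(T_w)\big),
\]
which has exactly one solution. This square linear system is therefore nonsingular, so it is equivalent to the 2SLS normal equations.
\end{proof}

\end{document}
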